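\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On a Network Centrality Game with a Collective Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who place a fixed number of out-links so as to maximize their PageRank tend to split into small isolated groups. Catalano, Castaldo, Como, and Fagnani asked what happens when they also need a community large enough to perform a collective task. We model communities as sink components and multiply the centrality of each member by a positive task value. The game always has a potential. With at least two links per player, a penalty depending only on the discount factor $\beta$ enforces any prescribed community size in the potential maximizing equilibria.

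We then describe the communities of these equilibria when every player has $d\ge3$ links and the task is estimation by averaging, valued at an arbitrary function of the size times a fixed nonnegative power of the effective sample size. For $\beta<1/13$, a community of $m$ members with $md$ even is undirected and has effective sample size $m$. For large $m$ and $\beta$ near $1$ it is an oligarchy. With $s=\min\{\log\frac1{1-\beta},\sqrt{am}\}$ and $a=a(d)$ explicit, $O(m/s)$ members hold $99\%$ of the influence, and the relaxation time is at least $e^{(1-o(1))s}$. If the power is positive and $\beta$ is close enough to $1$ in terms of $m$, the effective sample size has exact order $\sqrt m$. The main tool is a sharp extremal theorem: the least number of spanning rooted trees of a strongly connected simple directed graph with $m$ nodes and out-degree $d\ge3$ is $\sqrt m\,e^{2\sqrt{am}}$, up to a factor depending only on $d$.
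\end{abstract}

\section{Introduction}

The links of a social network determine who is prominent, as measured for instance by the PageRank centrality \cite{BP}. They also determine how well a group pools its information. When agents repeatedly average their estimates \cite{DG}, the outcome is accurate only if the group is large and no small set of agents dominates it \cite{GJ}. An agent who chooses her links has reason to care about both.

Catalano, Castaldo, Como, and Fagnani \cite{CCCF} studied the first motive alone, in a game where each player places a given number of out-links and receives her PageRank; see \cite{HS,CQS} for related games. They proved that the game has an ordinal potential and that best responses are local, and they classified the equilibria for out-degrees $1$ and $2$. They also found a strong tendency to fragmentation. If all $n$ players have $d$ links, $d+1$ divides $n$, and the discount factor $\beta$ is close to $1$, then the potential maximizers are disjoint unions of $(d+1)$-cliques. Their paper closes with the problem of analyzing games in which players also need a community large enough for a collective task, and it points to the estimation task of \cite{CFP}. A similar problem is raised in \cite[Section 6]{CFP}.

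In this paper, we formulate such a game and analyze its potential maximizers, which are the equilibria selected by noisy best response dynamics. A community is a sink component of the network, and each of its members receives her PageRank multiplied by the value of the task that the community performs. Every such game has a potential, and the task can prevent fragmentation completely. The competition for centrality then takes place inside the communities.

Our main results describe its outcome for the estimation task with homogeneous out-degree $d\ge3$. Consider a community of $m$ members in a potential maximizer. Let $W\le m$ be its effective sample size, and let the task value be any positive function of $m$ times $W^\lambda$, with $\lambda\ge0$ fixed.
\begin{itemize}
\item If $\beta<1/13$ and $md$ is even, the community is undirected and $W=m$ (Theorem \ref{th:small}).
\item If $s=\min\{\log\frac1{1-\beta},\sqrt{am}\}$ is large, with $a$ as in \eqref{constants}, then influence concentrates on $O(m/s)$ members and $W=O(m/s)$. Almost every member links to her successor and to her $d-1$ predecessors in a linear order. The relaxation time is at least $e^{(1-o(1))s}$ (Theorem \ref{th:olig}).
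\item If $\lambda>0$ and $1-\beta\le e^{-\sqrt{am}}/\sqrt m$, then $W$ has exact order $\sqrt m$ (Theorem \ref{th:sqrt}).
\end{itemize}
So for large discount factors the selected communities use a small fraction of their information, even when every member is paid for accuracy.

As $\beta\to1$, the potential favors communities with few spanning rooted trees, and the proofs rest on an extremal theorem about this number. In connected undirected regular graphs of degree $d\ge3$, the number of spanning trees grows exponentially \cite{Alon,Kos}; see \cite{Reg} for recent work on the minimum, and \cite{BCM} for extremal results on tournaments and Eulerian orientations. We show that for strongly connected directed graphs of out-degree $d\ge3$ the minimum is $\sqrt m\,e^{2\sqrt{am}}$, up to a constant factor (Theorem \ref{th:trees}). The closest earlier results that we know concern trees with many leaves \cite{AFGKS,BD}. Bonsma and Dorn \cite{BD} find a spanning rooted tree with $\sqrt m/4$ leaves, from which a lower bound $2^{\Omega(\sqrt m)}$ can be deduced by reattaching leaves. As in those papers, we cut a spanning tree into a few paths and use the backward links along them. The sharp constant, the prefactor, and the structural conclusions require estimates on determinants in addition.

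Two further works are close to our model. Cominetti, Quattropani, and Scarsini \cite{CQS} built potentials from sums over recurrent classes and gave them a spectral form. Our potential combines these ideas with the potential of \cite{CCCF}. Tatko and Griffin \cite{TG} considered a trade-off between Katz centrality and component size, in a different game with costly links.

Section \ref{sec:prelim} collects background material and Section \ref{sec:game} introduces the game. Section \ref{sec:trees} proves the extremal theorem, which Section \ref{sec:eq} applies to the equilibria. Section \ref{sec:end} lists some open problems.

We write $[j]=\{1,\dots,j\}$. The letter $C$ denotes a positive constant that may change at each occurrence. It depends only on $d$ in Section \ref{sec:trees}, and only on $d$ and $\lambda$ in Section \ref{sec:eq}. We write $f\asymp g$ for $g/C\le f\le Cg$.

\section{Graph-Theoretic Notions, Centrality, and Influence}\label{sec:prelim}

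All graphs $\mc G=(\mc V,\mc E)$ are finite and directed, with no self-loops or parallel links. Node $i$ has out-neighborhood $\mc N_i$ and out-degree $d_i=|\mc N_i|\ge1$. A graph is \emph{undirected} if every link is reciprocated, and an \emph{$h$-clique} is a set of $h$ nodes that all link to each other. A \emph{component} is a maximal strongly connected subgraph. A \emph{community} is a component that no link leaves. A \emph{$d$-graph} is a strongly connected graph with all out-degrees equal to $d$.

Let $R_{ij}=1/d_i$ for $j\in\mc N_i$, and $R_{ij}=0$ otherwise. Given $\beta\in(0,1)$ and a probability vector $\eta$ with positive entries, the PageRank vector is $\pi=(1-\beta)(I-\beta R^\top)^{-1}\eta$. We put
\begin{equation}\label{Psi}
\Psi(\mc G)=-\log\det(I-\beta R)=\sum_{k\ge2}\frac{\beta^k}{k}\tr R^k ,
\end{equation}
which is a sum of positive weights over the closed walks of $\mc G$.

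A strongly connected graph on $m$ nodes has a unique probability vector $\nu=R^\top\nu$. We call $\nu_i$ the \emph{influence} of $i$. Suppose that the nodes hold uncorrelated unbiased estimates $y_i$ with unit variance, and iterate $y\mapsto(y+Ry)/2$. Then all estimates converge to $\sum_i\nu_iy_i$, whose variance is the reciprocal of the \emph{effective sample size}
\[
W=\Big(\sum\nolimits_i\nu_i^2\Big)^{-1}\in[1,m].
\]

Now let $\mc G$ be a $d$-graph on $m$ nodes, with Laplacian $L=d(I-R)$. For $\mc U\subsetneq\mc V$, let $D(\mc U)$ be the principal minor of $L$ indexed by $\mc U$, with $D(\emptyset)=1$. By the matrix-tree theorem \cite{Ch}, $D(\mc U)$ counts the ways of choosing one out-link for each node of $\mc U$ without forming a directed cycle. It is therefore a positive integer. In particular,
\[
t_v=D(\mc V\setminus\{v\}),\qquad \tau=\sum\nolimits_vt_v
\]
are the number of spanning trees directed towards $v$ and the total number of spanning rooted trees. The Markov chain tree theorem \cite{AT} states that $\nu_v=t_v/\tau$, so that $t^\top L=0$. For $q>0$, define
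\begin{equation}\label{Fq}
F_q=\frac{\det(L+qI)}{q}=\sum_{\emptyset\ne\mc B\subseteq\mc V}q^{|\mc B|-1}D(\mc V\setminus\mc B)\ \ge\ \tau .
\end{equation}
For $q=d(1-\beta)/\beta$ we have $I-\beta R=(\beta/d)(L+qI)$, and hence
\begin{equation}\label{PsiF}
e^{-\Psi(\mc G)}=(\beta/d)^m\,q\,F_q .
\end{equation}

We compute minors one node at a time. For $v\notin\mc U$ with $\mc U\cup\{v\}\ne\mc V$, define the \emph{pivot} $p(v,\mc U)=D(\mc U\cup\{v\})/D(\mc U)$. By \emph{the walk} we mean the Markov chain with transition matrix $R$. We give each link $(u,w)$ the \emph{resistance} $1/t_u$.

\begin{lemma}\label{lem:pivot}
\begin{enumerate}
\item[(i)] The ratio $p(v,\mc U)/d$ is the probability that the walk from $v$ leaves $\mc U\cup\{v\}$ before returning to $v$. In particular, $p(v,\mc U)\ge|\mc N_v\setminus\mc U|$, and $p(v,\mc U)$ is nonincreasing in $\mc U$.
\item[(ii)] If a path of total resistance $r$, with links traversed in either direction, joins $v$ to a node outside $\mc U\cup\{v\}$, then $t_v\,p(v,\mc U)\ge1/(2r)$.
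\end{enumerate}
\end{lemma}
\begin{proof}
Let $f_v=1$, and let $f_u=0$ outside $\mc U\cup\{v\}$. For $u\in\mc U$, let $f_u$ be the probability that the walk from $u$ exits $\mc U$ at $v$. Then $Lf$ vanishes on $\mc U$, and the Schur complement formula gives $p(v,\mc U)=(Lf)_v=\sum_{w\in\mc N_v}(1-f_w)$. This is (i). Since $t^\top L=0$,
\[
t_v\,p(v,\mc U)=\sum_ut_uf_u(Lf)_u=\frac12\sum_{(u,w)\in\mc E}t_u(f_u-f_w)^2 .
\]
The Cauchy--Schwarz inequality along the path gives (ii).
\end{proof}

Part (ii) is a form of the standard comparison between the capacities of a chain and those of its symmetrization \cite{GL}.

\section{Centrality Games with a Collective Task}\label{sec:game}

As in \cite{CCCF}, there are $n$ players, and player $i$ chooses a set $x_i$ of $d_i$ other players. The configuration $x$ defines a graph $\mc G(x)$ with $\mc N_i=x_i$. A \emph{task} is any function $\varphi$ that assigns a positive number to each strongly connected graph on a subset of the players. The utilities are
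\[
u_i(x)=\begin{cases}\pi_i(x)\,\varphi(\mc C)&\text{if $i$ belongs to the community $\mc C$ of $\mc G(x)$},\\ \pi_i(x)&\text{if $i$ belongs to no community.}\end{cases}
\]
The game of \cite{CCCF} is the case $\varphi\equiv1$.

\begin{proposition}\label{prop:pot}
For every task and every out-degree profile, the function
\[
\Phi(x)=\Psi(\mc G(x))+\sum_{\mc C}\log\varphi(\mc C),
\]
where the sum runs over the communities of $\mc G(x)$, is an exact potential for the utilities $\log u_i$. That is, $\log u_i(x)-\Phi(x)$ does not depend on $x_i$.
\end{proposition}
\begin{proof}
By Cramer's rule, $\pi_i\det(I-\beta R)$ is a fixed linear combination of the cofactors of row $i$ of $I-\beta R$. Hence $\log\pi_i-\Psi$ does not depend on $x_i$. Whether a set of nodes forms a community is determined by the links of those nodes. So the communities that do not contain $i$ do not depend on $x_i$ either. At most one community contains $i$, and its term in $\Phi$ equals $\log u_i-\log\pi_i$.
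\end{proof}

The maximizers of $\Phi$ are therefore Nash equilibria \cite{MS}. They also have a dynamic meaning. In the noisy best response dynamics, a uniformly chosen player $i$ selects an action with probability proportional to $u_i^{1/\gamma}$. This chain is irreducible and reversible, with stationary distribution proportional to $e^{\Phi/\gamma}$ \cite{Bl}. As $\gamma\downarrow0$, that distribution tends to the uniform distribution on the maximizers of $\Phi$.

A penalty that does not grow with $n$ is enough to prevent fragmentation.

\begin{proposition}\label{prop:quorum}
Assume that $d_i\ge2$ for all $i$, and let $Q\le n$. Suppose that $\varphi<1-\beta^2$ on graphs with fewer than $Q$ nodes, and $\varphi\ge1$ on graphs with $n$ nodes. Then every community of every maximizer of $\Phi$ has at least $Q$ members.
\end{proposition}
\begin{proof}
A return to $i$ takes at least two steps, so $1\le((I-\beta R)^{-1})_{ii}\le1/(1-\beta^2)$, as in \cite{AL}. This entry equals $e^\Psi$ times a cofactor that does not depend on $x_i$. Hence a move by one player lowers $\Psi$ by at most $-\log(1-\beta^2)$.

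Suppose that a maximizer has a community $\mc C$ with fewer than $Q$ members. If there is a second community, let a member of $\mc C$ redirect a link to it. This removes the term $\log\varphi(\mc C)$ and leaves the other terms of the sum unchanged, so $\Phi$ increases.

If $\mc C$ is the only community, list the components as $\mc H_1,\dots,\mc H_k=\mc C$, where $k\ge2$, and put $\mc H_{k+1}=\mc H_1$. For $j<k$, choose a link leaving $\mc H_j$. In $\mc C$, choose a link whose deletion preserves strong connectivity. One exists because a spanning in-tree and a spanning out-tree with a common root use at most $2|\mc C|-2$ links. For $j=1,\dots,k$, redirect the chosen link of $\mc H_j$ into $\mc H_{j+1}$, unless its tail already links there. The first $k-1$ steps preserve every closed walk of the original graph, so together they do not lower $\Psi$. The last step is a move by one player. The final graph is strongly connected and has task value at least $1$. Again $\Phi$ has increased, a contradiction.
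\end{proof}

An \emph{estimation task} is a task of the form
\begin{equation}\label{task}
\varphi(\mc C)=\kappa(|\mc C|)\,W(\mc C)^\lambda ,
\end{equation}
where $\lambda\ge0$ and $\kappa$ is an arbitrary positive function.

\begin{example}\label{ex:quorum}
Let $\kappa(m)=1$ for $m\ge Q$, and $0<\kappa(m)<(1-\beta^2)m^{-\lambda}$ for $m<Q$. The task requires a quorum of $Q$ members and rewards the precision of the estimate. It satisfies the conditions on $\varphi$ in Proposition \ref{prop:quorum}. For $Q=n$, that proposition makes every potential maximizer strongly connected.
\end{example}

\section{Graphs with Few Spanning Rooted Trees}\label{sec:trees}

From now on $d\ge3$. Let $\rho$ be the positive solution of the first equation below. It satisfies $\rho>d-1\ge2$, and multiplying by $\rho-1$ gives the second equation:
\begin{equation}\label{rho}
\sum_{l=1}^{d-1}(d-l)\rho^{-l}=1,\qquad \rho=d-\sum_{l=1}^{d-1}\rho^{-l}.
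\end{equation}
Put
\begin{equation}\label{constants}
c=(d-1)\log(d+1),\qquad a=c\log\rho .
\end{equation}
For $d=3$, we have $\rho=1+\sqrt2$ and $c=\log16$. We also define $\theta>0$ by $e^\theta=1+\min\{e^{-c},\,\rho^{-d}-\rho^{-d-1}\}$.

\subsection{Concentration of Influence}

Let $\mc G$ be any $d$-graph on $m$ nodes, and let
\[
t_*=\min\nolimits_vt_v,\qquad T=\log t_* .
\]
Fix a spanning tree directed towards a node that attains $t_*$, and number the nodes $1,\dots,m$ in post-order. Then the root is $m$, and every subtree is an interval that ends at its own root. In particular, a node with children is immediately preceded by one of them. A link $(i,j)$ is \emph{forward} if $j>i$, \emph{backward} if $j<i$, and \emph{long} if $j>i+1$. Each $j<m$ has a forward link, so the pivots $p_j=p(j,[j-1])$ satisfy
\begin{equation}\label{budget}
1\le p_j\le d,\qquad \sum_{j<m}\log p_j=T .
\end{equation}
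Since $p_1=d$, we have $1<T\le m\log d$.

Let $\mc K_j$ be the node set of the component of $j$ in the subgraph induced by $[j]$. Call $j$ \emph{large} if $|\mc K_j|>d$, and \emph{small} otherwise. The root is large. If $i<j$ and $\mc K_i$ meets $\mc K_j$, then $\mc K_i\subseteq\mc K_j$.

Call $j$ \emph{regular} if $1<j<m$, $p_j\le3/2$, the node $j-1$ is large, and $j$ is not an endpoint of a long link. Let $\mc I$ be the set of nodes that are not regular. If $j$ is regular, its only forward out-link is $(j,j+1)$. Since $p_j<d$, the walk from $j$ can return to $j$ inside $[j]$, and it must do so through the link $(j-1,j)$. Thus $j-1\in\mc K_j$, and $j$ is large.

\begin{lemma}\label{lem:regular}
We have $|\mc I|\le CT$, and $t_{j-1}\ge\frac32t_j$ for every regular $j$.
\end{lemma}
\begin{proof}
By \eqref{budget}, at most $CT$ nodes have $p_j>3/2$. If $j$ is small, every node of $\mc K_j$ has a link leaving $\mc K_j$. A walk from $j$ that leaves $\mc K_j$ cannot return to $j$ inside $[j]$. Hence $p_j\ge1+(d-1)/d>3/2$, and there are at most $CT$ small nodes.

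The tail of a forward link outside the tree has two forward links, and so its pivot is at least $2$. There are thus at most $CT$ such links. A leaf $j$ of the tree is either the head of one of them or has $p_j=d$, so there are at most $CT$ leaves. If the tree link out of $j$ is long, then $j+1$ is a leaf. Hence there are at most $CT$ long links, and $|\mc I|\le CT$.

Let $j$ be regular. An excursion of the walk from $j$ visits $j-1$ on average $\nu_{j-1}/\nu_j$ times \cite[Section 1.7]{No}. So it traverses $(j-1,j)$ on average $t_{j-1}/(dt_j)$ times. It traverses this link whenever it returns inside $[j]$, which happens with probability $1-p_j/d$. Therefore $t_{j-1}/t_j\ge d-p_j\ge3/2$.
\end{proof}

\begin{corollary}\label{cor:conc}
For every integer $h\ge1$, some set of at most $ChT$ nodes has total influence at least $1-(2/3)^h$. Moreover, $W\le CT$ and $\sum_v1/t_v\le CT/t_*$.
\end{corollary}
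\begin{proof}
Split $[m]$ into $|\mc I|$ intervals, each consisting of a node of $\mc I$ followed by regular nodes. Within an interval, $t_j\le\frac23t_{j-1}$. So the first $h$ nodes of an interval carry at least a fraction $1-(2/3)^h$ of its influence, and the sum of $1/t_j$ over the interval is at most $3/t_*$. For $h=1$ we get $\sum_{j\in\mc I}\nu_j\ge1/3$, and the Cauchy--Schwarz inequality gives $W\le9|\mc I|$.
\end{proof}

\subsection{Cliques and Ladders}

A \emph{seed} is a large node $b$ such that no other node of $\mc K_b$ is large. Let $\mc S$ be the set of seeds. It contains the first large node, it is contained in $\mc I$, and the sets $\mc K_b$ with $b\in\mc S$ are pairwise disjoint. Let $k_0$ be the number of seeds $b$ for which $\mc K_b\setminus\{b\}$ is a $d$-clique.

We show that each seed contributes at least $c$ to $T$, and that there are about $\rho^m$ or more spanning forests rooted at the seeds. Together, these facts force some $t_b$ to be large.

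\begin{lemma}\label{lem:seeds}
$T\ge c|\mc S|+\theta(|\mc S|-k_0)$.
\end{lemma}
\begin{proof}
Let $\mc H$ be a set of $h$ nodes, with $1\le h\le d$, and let $R_{\mc H}$ be the corresponding principal submatrix of $R$. Then $\log D(\mc H)=h\log d-\sum_k\tr(R_{\mc H}^k)/k$. This is least when $\mc H$ is a clique, and only then. For a clique it equals
\[
g(h)=h\log(d+1)+\log\Big(1-\frac h{d+1}\Big).
\]
The function $g$ is strictly concave, with $g(0)=0$ and $g(d)=c$. Hence $\log D(\mc H)\ge ch/d$, with equality only for a $d$-clique.

Let $b$ be a seed and $\mc B=\mc K_b\setminus\{b\}$, so that $|\mc B|\ge d$. Each component $\mc H$ of the subgraph induced by $\mc B$ lies in $\mc K_{\max\mc H}$, and so has at most $d$ nodes. The minor $D(\mc B)$ is the product of the minors of these components. Thus $D(\mc B)\ge e^c$, with equality only if $\mc B$ is a $d$-clique. Both sides are integers, so otherwise $D(\mc B)\ge e^c+1\ge e^{c+\theta}$.

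For $i\in\mc B$ we have $\mc K_i\subseteq\mc B\cap[i]$, so Lemma \ref{lem:pivot}(i) gives $p_i=p(i,\mc B\cap[i-1])$. Hence $\prod_{i\in\mc B}p_i=D(\mc B)$. The claim follows from \eqref{budget}.
\end{proof}

Call $j$ a \emph{ladder node} if
\[
\mc N_j=\{j+1\}\cup\{j-1,j-2,\dots,j-d+1\},
\]
and let $N$ be the number of nodes that are not ladder nodes.

\begin{lemma}\label{lem:forest}
$\log D(\mc V\setminus\mc S)\ge m\log\rho+\theta N-CT$.
\end{lemma}
\begin{proof}
We first bound $D(\mc U)$, where $\mc U=\mc V\setminus\mc I$. For $j\in\mc U$, put $\tilde p_j=p(j,\mc U\cap[j-1])$. We show by induction that $\tilde p_j\ge\rho$.

Nodes of $\mc U$ move forward only by unit steps. Decomposing into excursions, the walk from $i\in\mc U$ exits $\mc U\cap[i]$ at $i+1$ with probability $(1/d)/(\tilde p_i/d)=1/\tilde p_i$. Consider now the probability that the walk from $j-l$ reaches $j$ without visiting $\mc I$. It is zero unless $j-l,\dots,j-1$ all lie in $\mc U$, and in that case it equals $\prod_{i=j-l}^{j-1}1/\tilde p_i\le\rho^{-l}$. The $d-1$ backward links of $j$ have distinct lengths, so
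\[
\tilde p_j\ge d-\sum_{l=1}^{d-1}\rho^{-l}=\rho .
\]
If $j$ is not a ladder node, one of these lengths is at least $d$, and $\tilde p_j\ge\rho+\rho^{1-d}-\rho^{-d}\ge\rho e^\theta$. Therefore
\begin{equation}\label{DU}
\log D(\mc U)\ge(m-|\mc I|)\log\rho+\theta(N-|\mc I|).
\end{equation}

We next add the nodes of $\mc I\setminus\mc S$ to $\mc U$, in an order that keeps every pivot at least $1/(2d)$. Give a large node $j$ the \emph{rank} $(j,0)$. For a small node $v$, let $j$ be the least large node reachable from $v$ by a directed path whose other nodes are all small. Let $l$ be the length of a shortest such path to $j$, and give $v$ the rank $(j,l)$. Ranks are compared lexicographically. They have two properties.

(a) \emph{Every node that is not a seed has an out-neighbor of smaller rank.} For a small node, take the next node on the path that defines its rank. For a large node $j$, take the next node on a shortest path in $\mc K_j$ from $j$ to the set of other large nodes of $\mc K_j$. The interior nodes of that path are small, and its endpoint is less than $j$.

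(b) \emph{For the walk from a regular node $j$, with probability at least $1/(2d)$ the first node of $\mc I$ visited has smaller rank than $j$.} Every path in $\mc K_j$ from another node to $j$ passes through the large node $j-1$. So all nodes of $\mc K_j\setminus\{j\}$ have smaller rank than $j$. The first excursion from $j$ returns inside $[j]$ with probability $1-p_j/d$, and inside $\mc U\cap[j]$ with probability $1-\tilde p_j/d$. It therefore stays in $\mc K_j$ and visits $\mc I$ with probability $(\tilde p_j-p_j)/d\ge(\rho-3/2)/d\ge1/(2d)$.

Add the nodes of $\mc I\setminus\mc S$ in order of nonincreasing rank. When $v$ is added, no node of $\mc I$ of smaller rank has been added yet. By (a), $v$ has an out-neighbor $w$ of smaller rank. If $w\in\mc I$, the pivot of $v$ is at least $1$. If $w$ is regular, the pivot is at least $1/(2d)$, by (b) and Lemma \ref{lem:pivot}(i). Hence $D(\mc V\setminus\mc S)\ge(2d)^{-|\mc I|}D(\mc U)$. We conclude by \eqref{DU} and Lemma \ref{lem:regular}.
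\end{proof}

\begin{lemma}\label{lem:product}
$D(\mc V\setminus\mc S)\le e^{CT}\prod_{b\in\mc S}(t_b/t_*)$.
\end{lemma}
\begin{proof}
Let the seeds be $b_1<\dots<b_k$. For $2\le j\le k$, let $r_j$ be the resistance of the path between $b_{j-1}$ and $b_j$ in the fixed tree. Since subtrees are intervals, each tree link lies on at most two of these paths. Corollary \ref{cor:conc} thus gives $\sum_j2r_jt_*\le CT$, and so $\prod_j(2r_jt_*)\le e^{CT}$. By Lemma \ref{lem:pivot}(ii),
\[
t_{b_1}=D(\mc V\setminus\mc S)\prod_{j=2}^kp\big(b_j,\mc V\setminus\{b_1,\dots,b_j\}\big)\ge D(\mc V\setminus\mc S)\prod_{j=2}^k\frac1{2r_jt_{b_j}} .
\]
Rearranging and using $t_*=e^T$ gives the claim.
\end{proof}

\begin{proposition}\label{prop:key}
Every $d$-graph on $m$ nodes satisfies
\[
\log\tau\ \ge\ T+\frac{am+\theta N}{T}+\log T-C .
\]
\end{proposition}
\begin{proof}
By Lemmas \ref{lem:forest} and \ref{lem:product}, $\prod_{b\in\mc S}(t_b/t_*)\ge e^Y$, where $Y=m\log\rho+\theta N-C_1T$ for a constant $C_1$. With $k=|\mc S|$, the inequality of arithmetic and geometric means gives $\tau\ge t_*ke^{Y/k}$. By Lemma \ref{lem:seeds}, $k\le T/c$.

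Suppose that $Y\ge T/c$. The function $k\mapsto ke^{Y/k}$ decreases on $(0,Y]$, so $\tau\ge t_*(T/c)e^{cY/T}$. This implies the claim, as $c>1$. If instead $Y<T/c$, then $(am+\theta N)/T\le C$. The claim then follows from $\tau\ge mt_*$ and $T\le m\log d$.
\end{proof}

\subsection{Rings of Clans}

We now construct graphs that match Proposition \ref{prop:key}. A \emph{clan} of size $h\ge d+1$ has nodes $1,\dots,h$. Each node of $[d]$ links to all the other nodes of $[d+1]$. Each node $j\ge d+1$ links to $j-1,\dots,j-d+1$, and also to $j+1$ if $j<h$. The \emph{top} node $h$ has one link left over.

For $2\le k\le m/(d+1)$, split $m$ nodes into $k$ clans of size $\lfloor m/k\rfloor$ or $\lceil m/k\rceil$, and use the remaining links to join the top nodes in a directed cycle. The result is a $d$-graph, which we call $\mc H_{m,k}$.

\begin{lemma}\label{lem:ring}
The graph $\mc H_{m,k}$ satisfies $\tau\asymp ke^{ck}\rho^{m/k}$ and $W\ge k/C$. For every $q>0$, it also satisfies
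\[
F_q\le Cke^{ck}\rho^{m/k}\exp\big(Cqk\rho^{m/k}\big).
\]
\end{lemma}
\begin{proof}
In a clan, $D([d])=e^c$. For $j\ge d+1$, every link leaving $[j-1]$ ends at $j$, so $p(j,[j-1])=1$. Thus a clan has minor $e^c$, with or without its top node. Deleting one top node makes $L$ block triangular. Hence $t_h=e^{ck}$ at every top node.

Sum the equations $t^\top L=0$ over the set $[j]$ of a clan. Omitting terms with index above $h$, we get
\[
t_j=\sum_{l=1}^{d-1}(d-l)t_{j+l}\quad(d<j<h),\qquad \sum_{i=1}^dt_i=\sum_{l=1}^{d-1}(d-l)t_{d+l}.
\]
So $t_j\ge t_{j+1}$ for $d<j<h$. By \eqref{rho} and downward induction, the numbers $y_j=\rho^{j-h}t_j/t_h$ with $j>d$ are at most $1$. They are also at least $\rho^{-d}$: for $j>h-d+1$ this follows from $t_j\ge t_h$, and each earlier $y_j$ is a convex combination of the next $d-1$. For $i\le d$, the second equation gives $t_i\le d^2t_{d+1}$. Also $t_i\ge t_{d+1}/d^2$, because $i$ is at most two steps from $d+1$ and $dt_w\ge t_u$ on every link $(u,w)$. In conclusion,
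\begin{equation}\label{profile}
t_j\asymp\rho^{h-j}e^{ck},\qquad1\le j\le h .
\end{equation}
This gives the estimate of $\tau$, and $W\ge1/\max_v\nu_v\ge k/C$.

Let $\Delta_i$ and $\Delta_i'$ be the principal minors of $L+qI$ on the $i$-th clan $\mc A$, with and without its top node. The only directed cycle not contained in a clan is the cycle of top nodes. Expanding the determinant over permutations therefore gives
\[
\det(L+qI)=\prod\nolimits_i\Delta_i-\prod\nolimits_i\Delta'_i .
\]
Expanding in powers of $q$ shows that $\Delta_i'\ge e^c$. By the monotonicity of pivots,
\[
\Delta_i=\sum_{\mc B\subseteq\mc A}q^{|\mc B|}D(\mc A\setminus\mc B)\le e^c\prod_{j\in\mc A}\Big(1+\frac q{p(j,\mc A\setminus\{j\})}\Big).
\]
By \eqref{profile}, the path $j,j+1,\dots,h$, continued to the next top node, has resistance at most $Ce^{-ck}$. Lemma \ref{lem:pivot}(ii) then gives $1/p(j,\mc A\setminus\{j\})\le C\rho^{h-j}$. Hence $\Delta_i\le e^c\exp(Cq\rho^{m/k})$, and
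\[
\det(L+qI)\le e^{ck}\big(\exp(Cqk\rho^{m/k})-1\big).
\]
It remains to use $e^y-1\le ye^y$.
\end{proof}

\begin{theorem}[\textbf{Minimum number of spanning rooted trees}]\label{th:trees}
Let $d\ge3$ and $m\ge d+1$. The minimum of $\tau$ over all $d$-graphs on $m$ nodes satisfies
\[
\min\tau\ \asymp\ \sqrt m\,e^{2\sqrt{am}} .
\]
If a $d$-graph has $\tau\le A\sqrt m\,e^{2\sqrt{am}}$, then its nodes can be numbered so that all but $C_A\sqrt m$ of them are ladder nodes, where $C_A$ depends only on $d$ and $A$.
\end{theorem}
\begin{proof}
Put $s=\sqrt{am}$. For large $m$, the choice $k=\lceil s/c\rceil$ is admissible in Lemma \ref{lem:ring}. It gives $e^{ck}\le e^{s+c}$ and $\rho^{m/k}\le e^s$, which proves the upper bound. The finitely many remaining values of $m$ only affect the constant.

Proposition \ref{prop:key} can be rewritten as
\[
\log\frac{\tau}{se^{2s}}\ge\frac{(T-s)^2}T+\log\frac Ts+\frac{\theta N}T-C .
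\]
The sum of the first two terms on the right is at least $-\log2$. This is clear if $T\ge s/2$. Otherwise, $(T-s)^2/T\ge s/2\ge\log s$ and $T>1$. The lower bound follows. Under the last hypothesis we also get $N\le C_AT$, while $T\le\log\tau\le C_A\sqrt m$.
\end{proof}

\begin{remark}
The assumption $d\ge3$ is needed: the undirected ring is a $2$-graph with $\tau=m^2$.
\end{remark}

\section{Analysis of Potential Maximizing Equilibria}\label{sec:eq}

In this section all players have the same out-degree $d\ge3$, and the task is an estimation task \eqref{task}. A \emph{selected community} is a community of a configuration that maximizes $\Phi$. The constants do not depend on $n$, $m$, $\beta$, $\eta$, or $\kappa$. We fix $q=d(1-\beta)/\beta$.

\begin{lemma}\label{lem:local}
Among the $d$-graphs on its node set, a selected community maximizes $\Psi+\lambda\log W$. Equivalently, it maximizes $W^\lambda/F_q$.
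\end{lemma}
\begin{proof}
No link leaves the community, so $I-\beta R$ is block triangular with the community as a diagonal block. Replacing the community by another $d$-graph on the same nodes changes only this block, and leaves the other communities as they are. The equivalence follows from \eqref{PsiF}.
\end{proof}

\subsection{Small Discount Factors}

\begin{theorem}[\textbf{Equal influence}]\label{th:small}
If $\beta<1/13$, then every selected community with $m$ members and $md$ even is undirected. In particular, it has $W=m$.
\end{theorem}
\begin{proof}
Suppose that the community $\mc G$ has $J\ge1$ unreciprocated links. Regard its reciprocated pairs as the edges of an undirected graph. Call a node \emph{deficient} if its degree in this graph is less than $d$. The total deficiency is $J$, which is even. Mark the initially deficient nodes. Since $\mc G$ is strongly connected and $J\ge1$, each component of the undirected graph contains a marked node.

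We make this graph $d$-regular in $J/2$ steps. If two deficient nodes are not adjacent, join them. Otherwise, choose distinct deficient nodes $u$ and $v$, or take $u=v$ if there is only one. In the latter case its deficiency is at least $2$. Some $w\ne u$ is not adjacent to $u$, and this $w$ has degree $d$. The set formed by $v$ and its neighbors has at most $d-1$ elements other than $u$. So $w$ has a neighbor $z$ outside this set. Replace the edge $wz$ by $uw$ and $vz$. Each step lowers the deficiency by $2$, deletes at most one edge, and leaves a marked node in every component.

We now have a $d$-regular graph with at most $J$ components. To merge two of them, take edges $uv$ and $u'v'$ lying on cycles, one in each, and replace them by $uu'$ and $vv'$. After deleting at most $2J$ further edges in this way, we obtain an undirected $d$-graph $\mc G'$. At most $J+2(J/2+2J)=6J$ links of $\mc G$ are missing from $\mc G'$.

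The term $k=2$ in \eqref{Psi} has increased by $\beta^2J/(2d^2)$. For $k\ge3$, the closed walks through a given link $(i,j)$ contribute at most $kR_{ij}(R^{k-1})_{ji}\le k/d^2$ to $\tr R^k$. Hence
\[
\Psi(\mc G')-\Psi(\mc G)\ge\frac{\beta^2J}{d^2}\Big(\frac12-\frac{6\beta}{1-\beta}\Big)>0 .
\]
Since also $W(\mc G')=m\ge W(\mc G)$, this contradicts Lemma \ref{lem:local}.
\end{proof}

\subsection{Large Discount Factors}

\begin{theorem}[\textbf{Emergence of an oligarchy}]\label{th:olig}
There is a constant $s_0=s_0(d,\lambda)$ with the following property. Let $\mc G$ be a selected community with $m$ members, and suppose that
\[
s=\min\Big\{\log\frac1{1-\beta},\ \sqrt{am}\Big\}\ge s_0 .
\]
Put $\delta=\sqrt{(\log s)/s}$. Then:
\begin{enumerate}
\item[(i)] $W\le Cm/s$, and for every integer $h\ge1$ some set of at most $Chm/s$ members has total influence at least $1-(2/3)^h$;
\item[(ii)] the members can be numbered so that all but $C\delta m$ of them are ladder nodes, and $\mc G$ contains at least $(1-C\delta)(m/s)\log\rho$ disjoint $d$-cliques;
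\item[(iii)] the matrix $R$ of $\mc G$ has an eigenvalue $z\ne1$ with $|1-z|\le e^{-(1-C\delta)s}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the notation of Section \ref{sec:trees} for $\mc G$. Put $M=am/s$, so that $M\ge s$ and $m\log\rho=sM/c$. For large $s_0$ we have $1-\beta\le q\le2de^{-s}$ and $1\le\log M\le M\delta^2$.

We compare $\mc G$ with $\mc H=\mc H_{m,k}$, where $k=\lceil m\log\rho/(s-\log s)\rceil$. This $k$ is admissible for large $s_0$. It satisfies $M\le ck\le(1+C\delta^2)M$ and $\rho^{m/k}\le e^s/s$. In particular, $qk\rho^{m/k}\le CM\delta^2$. Lemma \ref{lem:ring} gives
\[
\log F_q(\mc H)\le M+s+CM\delta^2,\qquad W(\mc H)\ge M/C .
\]
By Corollary \ref{cor:conc}, $W(\mc G)\le CT$. So Lemma \ref{lem:local} and \eqref{Fq} yield
\[
T\le\log\tau\le\log F_q(\mc G)\le M+s+CM\delta^2+\lambda\log(CT/M).
\]
Dividing by $M$, and using that the logarithm grows sublinearly, we obtain $T\le CM$. Corollary \ref{cor:conc} now proves (i). Substituting $T\le CM$ back, we get
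\begin{equation}\label{upper}
\log\tau\le\log F_q(\mc G)\le M+s+CM\delta^2 .
\end{equation}
Proposition \ref{prop:key} then gives $T+Ms/T\le M+s+CM\delta^2$. Multiplying by $T$, we get $(T-M)(T-s)\le CM^2\delta^2$. Since $s\le M$, it follows that
\begin{equation}\label{Tbound}
T\le(1+C\delta)M,\qquad\text{and}\qquad T\ge(1-C\delta)M\ \text{ if }s=M .
\end{equation}

We claim that
\begin{equation}\label{Dupper}
\log D(\mc V\setminus\mc S)\le(1+C\delta)s|\mc S|+CM .
\end{equation}
If $s=\log\frac1{1-\beta}$, then $q\ge e^{-s}$, and the claim follows from \eqref{Fq} and \eqref{upper}. Otherwise $s=M$. Then \eqref{upper} and \eqref{Tbound} give $\log(\tau/t_*)\le(1+C\delta)s$, and the claim follows from Lemma \ref{lem:product}.

Combine \eqref{Dupper} with Lemma \ref{lem:forest}, and \eqref{Tbound} with Lemma \ref{lem:seeds}. This gives
\[
\frac{sM}c+\theta N\le(1+C\delta)s|\mc S|+CM,\qquad c|\mc S|+\theta(|\mc S|-k_0)\le(1+C\delta)M .
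\]
As $1/s\le\delta$, these two inequalities imply
\begin{equation}\label{Scount}
N\le C\delta m,\qquad\big|\,c|\mc S|-M\,\big|\le C\delta M,\qquad|\mc S|-k_0\le C\delta M .
\end{equation}
Since $M/c=(m/s)\log\rho$, this proves (ii).

Finally, let $\mu_2,\dots,\mu_m$ be the nonzero eigenvalues of $L$, and let $\mu$ be the least of their moduli. As a polynomial in $q$, $F_q=\tau\prod_j(1+q/\mu_j)$. Put $l=|\mc S|-1$. Comparing the coefficients of $q^l$ in \eqref{Fq}, we find
\[
D(\mc V\setminus\mc S)\le\tau\binom ml\mu^{-l}.
\]
By \eqref{Scount}, $l\asymp M$, so $\log\binom ml\le l\log(em/l)\le CM\log s$. Lemma \ref{lem:forest} and \eqref{upper} then give $l\log(1/\mu)\ge sM/c-CM\log s$. As $l\le(1+C\delta)M/c$, we obtain $\log(1/\mu)\ge(1-C\delta)s$. The numbers $1-\mu_j/d$ are eigenvalues of $R$, which proves (iii).
\end{proof}

By (iii), the averaging process has a mode that takes at least $e^{(1-C\delta)s}$ steps to halve. We now determine the effective sample size when $\beta$ is closer to $1$.

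\begin{theorem}[\textbf{Square-root law}]\label{th:sqrt}
Let $\mc G$ be a selected community with $m$ members, and suppose that $1-\beta\le e^{-\sqrt{am}}/\sqrt m$. Then $\tau\asymp\sqrt m\,e^{2\sqrt{am}}$ and $W\le C\sqrt m$, and the members can be numbered so that all but $C\sqrt m$ of them are ladder nodes. If $\lambda>0$, then
\[
W\asymp\sqrt m .
\]
\end{theorem}
\begin{proof}
We may assume that $m$ is large. Theorem \ref{th:olig} applies with $s=\sqrt{am}$ and gives $W\le C\sqrt m$. For $k=\lceil s/c\rceil$, the hypothesis on $\beta$ gives $qk\rho^{m/k}\le C$. By Lemma \ref{lem:ring}, $F_q(\mc H_{m,k})\le C\sqrt m\,e^{2s}$ and $W(\mc H_{m,k})\ge\sqrt m/C$. Theorem \ref{th:trees}, \eqref{Fq}, and Lemma \ref{lem:local} now yield
\[
C^{-1}\sqrt m\,e^{2s}\le\tau\le F_q(\mc G)\le C\sqrt m\,e^{2s}\big(W/\sqrt m\big)^\lambda .
\]
This proves the estimate of $\tau$, and the statement on ladder nodes follows from Theorem \ref{th:trees}. If $\lambda>0$, comparing the two ends gives $W\ge\sqrt m/C$.
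\end{proof}

Proposition \ref{prop:quorum} and Theorems \ref{th:small}--\ref{th:sqrt} give the following picture for a task that requires everybody.

\begin{corollary}\label{cor:all}
Consider the task of Example \ref{ex:quorum} with $Q=n$ and $\lambda>0$. Every potential maximizer is strongly connected, and:
\begin{enumerate}
\item[(i)] $W=n$ if $\beta<1/13$ and $nd$ is even;
\item[(ii)] $W\le Cn/\log\frac1{1-\beta}$ if $s_0\le\log\frac1{1-\beta}\le\sqrt{an}$;
\item[(iii)] $W\asymp\sqrt n$ if $1-\beta\le e^{-\sqrt{an}}/\sqrt n$.
\end{enumerate}
\end{corollary}

In a strongly connected configuration of this game, the utilities sum to $W^\lambda$. So in case (iii), with $nd$ even, the selected equilibria lose a factor of order $n^{\lambda/2}$ in total utility against any undirected $d$-graph.

\begin{remark}
A greater weight on accuracy helps only when it grows with $m$. With $s$ as in Theorem \ref{th:olig} and $s$ large, every selected community satisfies $W\le C(m/s+\lambda)$, where now the constants depend only on $d$. To see this, put $k=\lceil\lambda+m\log\rho/(s-\log s)\rceil$. If $k>m/(d+1)$, use $W\le m$. Otherwise, the comparison with $\mc H_{m,k}$ gives $T\le Ck+\lambda\log(CT/k)$. Since $\lambda\le k$, this forces $T\le Ck$, and Corollary \ref{cor:conc} applies.
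\end{remark}

\section{Conclusion}\label{sec:end}

We have added a collective task to the PageRank network formation game while keeping a potential, and shown that the task can enforce communities of any size. For estimation tasks and homogeneous out-degree $d\ge3$, the discount factor governs the structure of the selected communities. When it is small, influence is equal, subject to a parity condition. When it is close to $1$, large communities consist mostly of ladders, and their effective sample size is a vanishing fraction of their size, down to $\sqrt m$.

Several questions remain open. Our structural results concern potential maximizers, and do not describe all Nash equilibria or the time that the dynamics takes to reach a maximizer. We have not located the value of $\beta$ at which large selected communities stop being undirected. For fixed $\beta$ near $1$, we have only an upper bound on $W$. Finally, Propositions \ref{prop:pot} and \ref{prop:quorum} allow heterogeneous out-degrees, and it would be interesting to know which out-degree profiles obey a square-root law.

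\end{document}
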